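\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sy}{\mathrm{symm}}
\newcommand{\Bra}[1]{\langle\langle #1 \|}
\newcommand{\Ket}[1]{\| #1 \rangle\rangle}
\DeclareMathOperator{\tr}{tr}
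\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title[The triangle inequality for squared quantum Wasserstein divergences]{The triangle inequality for squared quantum Wasserstein divergences singles out the symmetric cost and commuting states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49Q22; 81P16. Secondary: 51F99.}
\keywords{quantum optimal transport, Wasserstein divergence, triangle inequality, symmetric cost}

\begin{document}

\begin{abstract}
Bunth, Pitrik, Titkos, and Virosztek observed that, for two special costs and certain families of qubits, the square of the quantum Wasserstein divergence obeys the triangle inequality. We determine what is responsible for this. In every finite dimension, the squared divergence obeys the triangle inequality on all commuting triples of states if and only if the cost is a multiple of the symmetric (unitarily invariant) one, and then it embeds isometrically into $L^1$ on every commuting family. The characterization extends to costs of order $p$ and to all swap-invariant cost operators. For the symmetric cost, the inequality holds on a convex set containing the maximally mixed state if and only if that set is commutative. On qubits, we find all such convex sets for every quadratic cost.
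\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and main result}

The transport problem of Monge, in the relaxed form due to Kantorovich \cite{Kantorovich}, turns a cost on pairs of points into a cost on pairs of probability measures. The quadratic cost has held a central place in the theory since the work of Brenier \cite{Brenier}; see \cite{Villani} for an account. To make a metric out of the optimal quadratic cost, one takes its square root. Without the root, the triangle inequality fails already for three point masses on a line.

Quantum versions of the problem have been built from free probability \cite{BV}, from the dynamical formulation of transport \cite{CM}, and from several notions of quantum coupling \cite{GMP,CGP,FECZ,Duvenhage}. Whether they lead to metrics is a delicate matter. Miller \cite{Miller} showed that the distance of \cite{FECZ} violates the triangle inequality on commuting qutrits, and Gao, Ji, and Yu \cite{GJY} proved that no other choice of the cost operator repairs this. We work in the channel-based model of De Palma and Trevisan \cite{DPT}, where transporting a state to itself may have a positive cost. Subtracting the self-costs and taking the square root gives the \emph{quantum Wasserstein divergence} \cite{DPT-notes}. Its triangle inequality was conjectured in \cite{DPT-notes}, proved in \cite{BPTV-metric,BPTV-p} when one of the states is pure, and proved in general by Wirth \cite{Wirth}.

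In \cite{BPTV}, Bunth, Pitrik, Titkos, and Virosztek found that on qubits the square root is sometimes superfluous. Their closed formulas show that the \emph{squared} divergence obeys the triangle inequality in three situations. If the cost is generated by all three Pauli matrices, it does so on each diameter of the Bloch ball. If the cost is generated by $\sigma_3$ alone, it does so on the equatorial disc and on the vertical diameter. All three cases reduce to computations with commuting states, so one may suspect that commutativity is the whole explanation. We ask for which costs, and on which sets of states, the square root can be dropped. Our answers are the following.

\begin{enumerate}
\item \emph{The cost has to be symmetric.} In any finite dimension, the squared divergence obeys the triangle inequality on all commuting triples exactly when the cost is a multiple of the unitarily invariant one. In that case it is an $L^1$ distance on every commuting family. We prove this for all cost operators that treat the two marginals alike, quadratic or not, up to terms that cancel from the divergence (Theorem \ref{thm:main}).
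\item \emph{The states have to commute.} For the symmetric cost, the inequality holds on a convex set containing the maximally mixed state exactly when the elements of this set commute (Theorem \ref{thm:states}).
\item \emph{On qubits, the only further examples are principal axes.} A quadratic cost is described by a positive semidefinite $3\times3$ matrix $M$. The inequality holds on a convex set containing the centre of the Bloch ball exactly when this set lies on an eigenline of $M$ or in the kernel of $M$ (Theorem \ref{thm:qubit}).
\end{enumerate}

The closest earlier characterization of the symmetric cost is due to Bunth \cite{Bunth}, who identified it among quadratic costs by its isometries and by its diametral pairs. Result (1) shows that the triangle inequality identifies it as well.

The three necessity statements have a common source, which is the subject of Section \ref{sec:necessary}. Near the maximally mixed state, the squared divergence is a seminorm of the difference of the two states, up to second order errors. On a much finer scale, however, rotating a state costs nothing to first order. A chain of very short steps can exploit these rotations, and it is cheaper than the direct transport unless an optimal Kantorovich potential commutes with the states along the way. We prove (2) and (3) in Section \ref{sec:examples}, and (1) in Section \ref{sec:main}.

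\subsection{Basic notions, notation}

Throughout, $\cH$ is a complex Hilbert space of finite dimension $n\geq2$. We write $\cS(\cH)$ for the set of states, $\tau=I/n$ for the maximally mixed state, $\cB(\cH)^{sa}$ for the self-adjoint operators, and $\cB_0(\cH)$ for the traceless self-adjoint operators. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. The matrix units of an orthonormal basis are denoted by $E_{ij}$.

An operator $X$ on $\cH$ corresponds to a vector $\Ket{X}\in\cH\otimes\cH^*$, and $(A\otimes B^T)\Ket{X}=\Ket{AXB}$. Following \cite{DPT}, we let $\cC(\rho,\omega)$ be the set of states on $\cH\otimes\cH^*$ with first marginal $\omega$ and second marginal $\rho^T$. These \emph{couplings} are the finite sums
\begin{equation}\label{eq:coupling}
\Pi=\sum_j\Ket{X_j}\Bra{X_j}\qquad\text{with}\qquad \sum_jX_jX_j^*=\omega,\quad \sum_jX_j^*X_j=\rho .
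\end{equation}
If one of the two states is pure, then $\omega\otimes\rho^T$ is their only coupling.

A \emph{cost} is a self-adjoint operator $C$ on $\cH\otimes\cH^*$. We abbreviate $C[X]=\Bra{X}C\Ket{X}$ and put
\begin{equation}\label{eq:Delta}
T_C(\rho,\omega)=\min_{\Pi\in\cC(\rho,\omega)}\tr[\Pi C],\qquad
\Delta_C(\rho,\omega)=T_C(\rho,\omega)-\tfrac12\big(T_C(\rho,\rho)+T_C(\omega,\omega)\big).
\end{equation}
The function $T_C$ is jointly convex, hence locally Lipschitz on pairs of invertible states. We call $C$ \emph{reversible} if it is invariant under the swap $A\otimes B^T\mapsto B\otimes A^T$, or equivalently, if $C[X^*]=C[X]$ for all $X$. Then $T_C$ and $\Delta_C$ are symmetric in their two arguments. A reversible cost is \emph{normalized} if $C\geq0$ and $C\Ket{I}=0$.

The main examples come from a collection $\cA=\{A_1,\dots,A_K\}$ of observables and an exponent $p\geq1$. The cost
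\[
C_{\cA,p}=\sum_{k=1}^K\big|A_k\otimes I^T-I\otimes A_k^T\big|^p
\]
is normalized, and $\Delta_{C_{\cA,p}}$ is the quantity denoted by $d_{\cA,p}^p$ in \cite{BPTV-p}. For $p=2$ it is the squared divergence of De Palma and Trevisan. For these costs we will use the Kantorovich duality \cite[Corollary 2]{BPTV}:
\begin{equation}\label{eq:duality}
T_C(\rho,\omega)=\sup\big\{\tr[\omega Y]+\tr[\rho Z]\ \big|\ Y,Z\in\cB(\cH)^{sa},\ Y\otimes I^T+I\otimes Z^T\leq C\big\}.
\end{equation}
The \emph{symmetric cost} is
\[
C_\sy=n\,I\otimes I^T-\Ket{I}\Bra{I},
\]
and we write $T_\sy$ and $\Delta_\sy$ for the associated quantities. It equals $\frac12C_{\cA,2}$ when $\cA$ is an orthonormal basis of $\cB(\cH)^{sa}$. For $n=2$, the Pauli cost $C_{\sy,p}$ of \cite{BPTV} is $2^pC_\sy$.

Two reversible costs are \emph{equivalent} if they differ by $Y\otimes I^T+I\otimes Y^T$ for some $Y\in\cB(\cH)^{sa}$. Equivalent costs have the same $\Delta_C$. To a reversible cost we attach the quadratic form
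\[
q_C(W)=-\tr\big[C\,(W\otimes W^T)\big]\qquad(W\in\cB_0(\cH)).
\]
In an orthonormal basis $F_0=I/\sqrt n,F_1,\dots,F_{n^2-1}$ of $\cB(\cH)^{sa}$ we have $C=\sum_{k,l}c_{kl}F_k\otimes F_l^T$ with a real symmetric matrix $(c_{kl})$, and $q_C$ records the entries with $k,l\geq1$. Hence $C$ and $C'$ are equivalent if and only if $q_C=q_{C'}$. Note that $q_{C_\sy}(W)=\tr W^2$.

We say that $\Delta_C$ satisfies the triangle inequality on $\cF\subseteq\cS(\cH)$ if
\[
\Delta_C(\rho,\omega)\leq\Delta_C(\rho,\xi)+\Delta_C(\xi,\omega)\qquad(\rho,\xi,\omega\in\cF).
\]
For reversible $C$, the case $\omega=\rho$ gives $\Delta_C\geq0$ on $\cF$, so $\Delta_C$ is then a pseudometric there. We call it an \emph{$L^1$-pseudometric} if every finite subset of $\cF$ admits a distance preserving map into an $L^1$ space.

\section{A necessary condition in terms of Kantorovich potentials}\label{sec:necessary}

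In this section $C$ is a normalized cost. We first relax the transport problem by prescribing only the difference of the marginals. For $V\in\cB_0(\cH)$ let
\begin{equation}\label{eq:N}
N_C(V)=\inf\Big\{\sum_jC[X_j]\ \Big|\ \sum_j[X_j,X_j^*]=V\Big\},
\end{equation}
where the families $(X_j)$ are finite. The constraint can be met, because in its eigenbasis $V$ is a nonnegative combination of the operators $[E_{ij},E_{ij}^*]=E_{ii}-E_{jj}$. The function $N_C$ is nonnegative, subadditive, and positively homogeneous, and it is even by reversibility. So it is a seminorm.

The matching Kantorovich potentials are those with $Z=-Y$ in \eqref{eq:duality}. Put
\[
\cL_C=\big\{G\in\cB(\cH)^{sa}\ \big|\ G\otimes I^T-I\otimes G^T\leq C\big\}.
\]
The condition $G\in\cL_C$ says that $\tr\big[G[X,X^*]\big]\leq C[X]$ for all $X$, that is, $\tr[GV]\leq N_C(V)$ for all $V\in\cB_0(\cH)$. By the Hahn--Banach theorem,
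\begin{equation}\label{eq:N-dual}
N_C(V)=\max_{G\in\cL_C}\tr[GV].
\end{equation}
We call a maximizer an \emph{optimal potential for $V$}. Adding a multiple of $I$ to $G$ affects neither membership in $\cL_C$ nor optimality.

Whenever $\rho\pm V/2$ are states, we write
\[
f_\rho(V)=T_C(\rho-V/2,\rho+V/2)-T_C(\rho,\rho).
\]
This is a convex function of $V$ with $f_\rho(0)=0$. Since $\rho\mapsto T_C(\rho,\rho)$ is convex, we also have
\begin{equation}\label{eq:Delta-f}
\Delta_C(\rho-V/2,\rho+V/2)\leq f_\rho(V).
\end{equation}
The next statement describes the two scales mentioned in the Introduction.

\begin{proposition}\label{prop:estimates}
Let $C$ be a normalized cost.
\begin{enumerate}
\item[(a)] For all states $\rho$ and $\omega$,
\[
\Delta_C(\rho,\omega)\geq N_C(\omega-\rho)-\tfrac n2\|C\|\big(\|\rho-\tau\|_2^2+\|\omega-\tau\|_2^2\big).
\]
\item[(b)] For every $V\in\cB_0(\cH)$ we have $\lim_{h\downarrow0}f_\tau(hV)/h=N_C(V)$.
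\item[(c)] There are $\delta,\Lambda>0$ such that $f_\rho(i[H,\rho])\leq\Lambda\|H\|^2$ for all states $\rho$ and all $H\in\cB(\cH)^{sa}$ with $\|\rho-\tau\|\leq\delta$ and $\|H\|\leq\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Comparing \eqref{eq:coupling} with \eqref{eq:N} gives $T_C(\rho,\omega)\geq N_C(\omega-\rho)$. As $C\Ket{I}=0$, the self-costs satisfy
\[
0\leq T_C(\rho,\rho)\leq C[\sqrt\rho]=C[\sqrt\rho-\sqrt\tau]\leq n\|C\|\,\|\rho-\tau\|_2^2 .
\]

(b) The two estimates just proved give $f_\tau(hV)\geq hN_C(V)$. Conversely, take $(X_j)$ as in \eqref{eq:N} and let $B=\frac12\sum_j(X_jX_j^*+X_j^*X_j)$. For small $h>0$, the operators $\sqrt h\,X_j$ together with $\sqrt{\tau-hB}$ define a coupling of $\tau-hV/2$ and $\tau+hV/2$. Its cost is
\[
h\sum_jC[X_j]+C\big[\sqrt{\tau-hB}-\sqrt\tau\big]=h\sum_jC[X_j]+O(h^2).
\]

(c) Let $(X_j)$ describe an optimal coupling of $\rho$ with itself, and let $U=e^{iH/2}$. The operators $UX_jU/\sqrt2$ and $UX_j^*U/\sqrt2$ together define a coupling of $U^*\rho U$ and $U\rho U^*$. By reversibility, $C[UX_j^*U]=C[U^*X_jU^*]$. The cost of this coupling is therefore $\frac12(\varphi(1)+\varphi(-1))$, where
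\[
\varphi(s)=\sum_jC\big[e^{isH/2}X_je^{isH/2}\big].
\]
We have $\varphi(0)=T_C(\rho,\rho)$, and $|\varphi''|\leq4\|C\|\|H\|^2$ because $\sum_j\|X_j\|_2^2=1$. Thus
\[
T_C(U^*\rho U,U\rho U^*)\leq T_C(\rho,\rho)+2\|C\|\|H\|^2 .
\]
The states $U^*\rho U$ and $U\rho U^*$ differ from $\rho-\frac i2[H,\rho]$ and $\rho+\frac i2[H,\rho]$ by $O(\|H\|^2)$, uniformly in $\rho$. Since $T_C$ is Lipschitz near $(\tau,\tau)$, the claim follows.
\end{proof}

For a convex set $\cF$ of states with $\tau\in\cF$, let $\cV_\cF$ be the real linear span of $\cF-\tau$, and let $\cW_\cF$ be the interior of $\cF-\tau$ relative to $\cV_\cF$. The set $\cW_\cF$ is nonempty and spans $\cV_\cF$. The following theorem is the main result of this section.

\begin{theorem}\label{thm:necessary}
Let $C$ be a normalized cost, let $\cF$ be a convex set of states containing $\tau$, and let $L\geq1$. Assume that
\begin{equation}\label{eq:chain}
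\Delta_C(\rho_0,\rho_m)\leq L\sum_{j=1}^m\Delta_C(\rho_{j-1},\rho_j)\qquad\text{for all }m\geq1\text{ and }\rho_0,\dots,\rho_m\in\cF.
\end{equation}
Then, for all $V\in\cV_\cF$, $W\in\cW_\cF$, and $H\in\cB(\cH)^{sa}$,
\begin{equation}\label{eq:key}
N_C(V)\leq L\,N_C\big(V+i[H,W]\big).
\end{equation}
In particular, if $\Delta_C$ satisfies the triangle inequality on $\cF$, then for all $V\in\cV_\cF$ and $W\in\cW_\cF$ some optimal potential for $V$ commutes with $W$.
\end{theorem}

\begin{proof}
Put
\[
W_s=W+sV,\qquad V_s=V+i[H,W_s],\qquad \rho_{t,s}=\tau+tW_s,
\]
and fix a number $\nu>N_C(V_0)$. By Proposition \ref{prop:estimates}(b), there is an $h_0>0$ such that $\tau\pm h_0V_0/2$ are invertible states and $f_\tau(h_0V_0)<h_0\nu$. By continuity and the choice of $W$, there is an $\varepsilon\in(0,1)$ such that
\[
\rho_{t,s}\in\cF,\qquad\|\rho_{t,s}-\tau\|\leq\delta,\qquad f_{\rho_{t,s}}(h_0V_s)\leq h_0\nu\qquad\text{for all }t,s\in[0,\varepsilon].
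\]
Fix $t\in(0,\varepsilon]$. We split a step in the direction $V$ into a step in the direction $V_s$ and a rotation:
\[
hV=\tfrac12\cdot2hV_s+\tfrac12\cdot i\big[-2hH/t,\ \rho_{t,s}\big].
\]
Let $h>0$ be so small that $2h\leq h_0$ and $2h\|H\|\leq t\delta$. The convexity of $f_{\rho_{t,s}}$ and Proposition \ref{prop:estimates}(c) give
\begin{equation}\label{eq:step}
f_{\rho_{t,s}}(hV)\leq h\nu+2\Lambda\|H\|^2h^2/t^2\qquad(0\leq s\leq\varepsilon).
\end{equation}

Now cut the segment from $\rho_{t,0}$ to $\rho_{t,\varepsilon}$ into $m$ equal pieces. Each piece has endpoints $\rho_{t,s}\pm hV/2$ with $h=t\varepsilon/m$ and some $s\in[0,\varepsilon]$. We combine \eqref{eq:chain}, \eqref{eq:Delta-f}, and \eqref{eq:step}, and let $m\to\infty$ with $t$ fixed. This yields
\[
\Delta_C(\rho_{t,0},\rho_{t,\varepsilon})\leq Lt\varepsilon\nu .
\]
By Proposition \ref{prop:estimates}(a), the left-hand side is at least $t\varepsilon N_C(V)-O(t^2)$. Dividing by $t\varepsilon$ and letting $t\downarrow0$, we get $N_C(V)\leq L\nu$. This proves \eqref{eq:key}.

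The triangle inequality implies \eqref{eq:chain} with $L=1$. In that case the seminorm
\[
\widetilde N(Z)=\inf_HN_C(Z+i[H,W])\qquad(Z\in\cB_0(\cH))
\]
satisfies $\widetilde N(V)=N_C(V)$. By the Hahn--Banach theorem, there is a self-adjoint $G$ with $\tr[GV]=N_C(V)$ and $|\tr[GZ]|\leq\widetilde N(Z)\leq N_C(Z)$ for all $Z$. So $G$ is an optimal potential for $V$. As $\widetilde N$ vanishes at every $i[H,W]$, we have $\tr\big[H[W,G]\big]=\tr\big[G[H,W]\big]=0$ for all $H$, and hence $[W,G]=0$.
\end{proof}

\section{Sets of states on which the triangle inequality holds}\label{sec:examples}

In this section we fix the cost and look for the sets of states. We treat the symmetric cost in any dimension, and then all quadratic costs on qubits. In both cases a formula for the optimal cost gives sufficiency, and Theorem \ref{thm:necessary} gives necessity.

\subsection{Commuting states and symmetric transport cost}

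The following proposition extends the qubit formula of \cite[Proposition 5]{BPTV}. The optimal coupling follows the pattern noticed there: it keeps the common part of the two states in place, as coherently as possible.

\begin{proposition}\label{prop:symm}
Let $\rho,\omega\in\cS(\cH)$, and let $P$ be an orthogonal projection that commutes with both states and satisfies $P\rho\leq P\omega$ and $P^\perp\omega\leq P^\perp\rho$. Then
\[
T_\sy(\rho,\omega)=n-\big(\tr\sqrt\mu\big)^2,\qquad\text{where }\mu=P\rho+P^\perp\omega .
\]
In particular, if $\rho$ and $\omega$ are diagonal in the same basis, then
\begin{equation}\label{eq:symm-commuting}
T_\sy(\rho,\omega)=n-\Big(\sum_{i=1}^n\sqrt{\min(\rho_{ii},\omega_{ii})}\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
The cost of the coupling \eqref{eq:coupling} is $n-\sum_j|\tr X_j|^2$. Replacing $X_j$ by $\sum_lu_{jl}X_l$ with a unitary matrix $(u_{jl})$ does not change the coupling, so we may assume that $\tr X_j=0$ for $j\geq2$. Since $X_1^*X_1\leq\rho$ and $X_1X_1^*\leq\omega$,
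\[
|\tr X_1|\leq\|X_1P\|_1+\|P^\perp X_1\|_1
=\tr\sqrt{PX_1^*X_1P}+\tr\sqrt{P^\perp X_1X_1^*P^\perp}\leq\tr\sqrt\mu .
\]
This gives the lower bound on $T_\sy$. On the other hand, $\mu\leq\rho$ and $\mu\leq\omega$, so
\[
\Ket{\sqrt\mu}\Bra{\sqrt\mu}+\frac{(\omega-\mu)\otimes(\rho-\mu)^T}{1-\tr\mu}
\]
is a coupling of $\rho$ and $\omega$, where the second term is omitted if $\tr\mu=1$. Its cost is at most $n-(\tr\sqrt\mu)^2$. For diagonal states, let $P$ be the sum of those $E_{ii}$ for which $\rho_{ii}\leq\omega_{ii}$.
\end{proof}

The formula shows that on commuting states the squared divergence is an area.

\begin{corollary}\label{cor:L1}
For a state $\rho$ that is diagonal in a fixed basis, let $S_\rho=\bigcup_{i=1}^n\big[i,i+\sqrt{\rho_{ii}}\big)\subset\R$. Then, for any two such states,
\begin{equation}\label{eq:area}
\Delta_\sy(\rho,\omega)=\tfrac12\big\|\chi_{S_\rho\times S_\rho}-\chi_{S_\omega\times S_\omega}\big\|_{L^1(\R^2)} .
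\end{equation}
Hence $\Delta_\sy$ is a metric on every commuting family of states, and this metric embeds isometrically into $L^1$.
\end{corollary}

\begin{proof}
Writing $|\cdot|$ for the Lebesgue measure, \eqref{eq:symm-commuting} reads $T_\sy(\rho,\omega)=n-|S_\rho\cap S_\omega|^2$. Therefore $2\Delta_\sy(\rho,\omega)=|S_\rho|^2+|S_\omega|^2-2|S_\rho\cap S_\omega|^2$, which is the area of the symmetric difference of $S_\rho\times S_\rho$ and $S_\omega\times S_\omega$.
\end{proof}

\begin{theorem}\label{thm:states}
Let $\cF$ be a convex set of states containing the maximally mixed state. Then $\Delta_\sy$ satisfies the triangle inequality on $\cF$ if and only if any two elements of $\cF$ commute.
\end{theorem}

\begin{proof}
Sufficiency is Corollary \ref{cor:L1}. For necessity, we first identify the optimal potentials. The cost $C_\sy$ is $n$ times the projection onto the orthogonal complement of $\Ket{I}$. The operator $G\otimes I^T-I\otimes G^T$ annihilates $\Ket{I}$, and its largest eigenvalue is $\lambda_{\max}(G)-\lambda_{\min}(G)$. So, up to additive scalars, $\cL_{C_\sy}$ consists of the operators with $0\leq G\leq nI$. Let $Z_+$ and $Z_-$ be the positive and negative parts of $Z\in\cB_0(\cH)$. Such a $G$ is optimal for $Z$ if and only if $\tr[GZ]=n\tr Z_+$, that is,
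\begin{equation}\label{eq:G-opt}
GZ_+=nZ_+\qquad\text{and}\qquad GZ_-=0 .
\end{equation}
In this case $GZ=nZ_+$ is self-adjoint, so $G$ commutes with $Z$.

Assume the triangle inequality, and fix $V\in\cV_\cF$ and $W\in\cW_\cF$. The space $\cH$ is an orthogonal sum of minimal nonzero subspaces that are invariant under both $V$ and $W$. Let $\cK$ be one of them. We claim that, for every $s\in\R$, the restriction of $Z=V+sW$ to $\cK$ is positive or negative semidefinite.

By Theorem \ref{thm:necessary}, there is a $G$ that satisfies \eqref{eq:G-opt} and commutes with $W$. It commutes with $Z$, hence also with $V$. So $\cK\cap\ker(G-nI)$ is invariant under $V$ and $W$, and by minimality it is $\cK$ or $\{0\}$. In the first case $Z_-$ vanishes on $\cK$, because $Z_-G=0$. In the second case $Z_+$ vanishes on $\cK$, because $Z_+\cK\subseteq\cK\cap\ker(G-nI)$. This proves the claim.

Dividing by $s$ and letting $s\to\infty$, we see that $W|_\cK$ is semidefinite too. If $W|_\cK\neq0$, then its trace is nonzero, and we can choose $s$ so that $(V+sW)|_\cK$ is traceless. Being semidefinite, this operator is then zero. Thus $V|_\cK$ and $W|_\cK$ are always linearly dependent, and therefore $[V,W]=0$. As $\cW_\cF$ spans $\cV_\cF$, the set $\cF$ is commutative.
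\end{proof}

\begin{remark}\label{rem:tau}
The assumption $\tau\in\cF$ cannot be omitted. Let $Q$ and $Q'$ be non-commuting rank-one projections on $\C^2$. The qutrit states $\rho_t=\frac12(Q+tQ')\oplus\frac{1-t}2$, $0\leq t\leq1$, form a segment in which no two distinct elements commute. Consider the intervals
\[
S_t=\Big[-\sqrt{(1-t)/2},\ \tr\sqrt{(Q+tQ')/2}\,\Big].
\]
Both endpoints increase with $t$. For $s\leq t$, Proposition \ref{prop:symm} with $P$ the projection onto $\C^2$ gives $T_\sy(\rho_s,\rho_t)=3-|S_s\cap S_t|^2$. So \eqref{eq:area} holds with these sets, and the triangle inequality follows.
\end{remark}

\subsection{Quantum bits and arbitrary quadratic cost}

Let $\cH=\C^2$, let $\vec\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, and let $\rho(\vec r)=\frac12(I+\vec r\cdot\vec\sigma)$. Every reversible cost is equivalent to
\[
C_M=(\tr M)\,I\otimes I^T-\sum_{k,l=1}^3M_{kl}\,\sigma_k\otimes\sigma_l^T
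\]
for a unique real symmetric matrix $M$. We write $T_M$ and $\Delta_M$ for the associated quantities. The observables $A_k=a_{k,0}I+\vec a_k\cdot\vec\sigma$ give $C_{\cA,2}=C_M$ with $M=2\sum_k\vec a_k\vec a_k^{\,T}$, so the quadratic costs are precisely the $C_M$ with $M\geq0$. A change of orthonormal basis rotates $M$ and the Bloch vectors simultaneously. Hence we may assume that $M$ is diagonal and that any given eigenvector of $M$ is vertical.

\begin{proposition}\label{prop:axis}
Let $M=\diag(m_1,m_2,m_3)\geq0$ and $\rho_\alpha=\frac12(I+\alpha\sigma_3)$. Put $a=m_1+m_2$, $b=m_1-m_2$, and
\[
R(u)=\sqrt{a^2+u^2},\qquad \widetilde R(u)=\sqrt{(R(u)+2m_3)^2-b^2}.
\]
Then, for $-1\leq\alpha\leq\beta\leq1$,
\begin{equation}\label{eq:axis}
T_M(\rho_\alpha,\rho_\beta)=\sup_{u\in\R}\Big\{a-R(u)+\alpha\,\frac{u-\widetilde R(u)}2+\beta\,\frac{u+\widetilde R(u)}2\Big\}.
\end{equation}
Moreover, $\Delta_M$ is an $L^1$-pseudometric on $\{\rho_\alpha:-1\leq\alpha\leq1\}$.
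\end{proposition}

\begin{proof}
In the basis $\Ket{E_{11}},\Ket{E_{22}},\Ket{E_{12}},\Ket{E_{21}}$ we have
\[
C_M=\begin{bmatrix}a&-a\\-a&a\end{bmatrix}\oplus\begin{bmatrix}a+2m_3&-b\\-b&a+2m_3\end{bmatrix}.
\]
This operator commutes with $\sigma_3\otimes\sigma_3^T$, and both states commute with $\sigma_3$. Averaging over conjugation by $\sigma_3$, we may therefore restrict \eqref{eq:duality} to diagonal potentials. After moving a scalar from $Z$ to $Y$, these are $Y=\lambda I+\frac{u+v}2\sigma_3$ and $Z=\frac{u-v}2\sigma_3$. The dual problem is then to maximize $\lambda+u\frac{\alpha+\beta}2+v\frac{\beta-\alpha}2$ subject to
\[
a-\lambda\geq\sqrt{a^2+u^2},\qquad a+2m_3-\lambda\geq\sqrt{b^2+v^2}.
\]
For fixed $\lambda\leq0$, the variables $u$ and $v$ range over two symmetric intervals. The maximum is attained at endpoints of these intervals, with $v\geq0$. There $\lambda=a-R(u)$ and $v=\widetilde R(u)$, which proves \eqref{eq:axis}.

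Next we establish a four-point inequality. For $u\neq0$, the bounds $|b|\leq a$ and $m_3\geq0$ give
\[
\widetilde R'(u)^2=\frac{1-a^2/R(u)^2}{1-b^2/(R(u)+2m_3)^2}\leq1 .
\]
So the continuous functions $\psi_\pm(u)=\frac12(u\pm\widetilde R(u))$ are nondecreasing. Let $F(u,\alpha,\beta)$ be the expression in braces in \eqref{eq:axis}, and let $\alpha\leq\alpha'\leq\beta\leq\beta'$. The quantity
\[
F(\min(u,u'),\alpha,\beta)+F(\max(u,u'),\alpha',\beta')-F(u,\alpha,\beta')-F(u',\alpha',\beta)
\]
equals $(\beta'-\beta)(\psi_+(u')-\psi_+(u))$ if $u\leq u'$, and $(\alpha'-\alpha)(\psi_-(u)-\psi_-(u'))$ otherwise. It is nonnegative in both cases. Writing $T(\alpha,\beta)=T_M(\rho_\alpha,\rho_\beta)$ and taking suprema over $u$ and $u'$, as in Topkis's lattice argument \cite{Topkis}, we obtain
\begin{equation}\label{eq:four}
T(\alpha,\beta')+T(\alpha',\beta)\leq T(\alpha,\beta)+T(\alpha',\beta').
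\end{equation}

Four-point inequalities of this type are known to produce $L^1$ metrics \cite{CF}, and we include the short argument. For $\alpha\leq\beta$ let $k(\alpha,\beta)=a+m_3(\beta-\alpha)-T(\alpha,\beta)$. If one of the states is pure, then $T(\alpha,\beta)=a+m_3(1-\alpha\beta)$, so $k(-1,\beta)=k(\alpha,1)=0$. Given $-1=\alpha_0<\dots<\alpha_\ell=1$, the numbers
\[
w_{ij}=k(\alpha_i,\alpha_j)-k(\alpha_{i-1},\alpha_j)-k(\alpha_i,\alpha_{j+1})+k(\alpha_{i-1},\alpha_{j+1})\qquad(1\leq i\leq j\leq\ell-1)
\]
are nonnegative by \eqref{eq:four}. Telescoping gives $k(\alpha_r,\alpha_s)=\sum_{i\leq r,\ j\geq s}w_{ij}$ for $r\leq s$. Consequently,
\[
\Delta_M(\rho_{\alpha_r},\rho_{\alpha_s})=m_3|\alpha_r-\alpha_s|+\frac12\sum_{i\leq j}w_{ij}\big|\chi_{[i,j]}(r)-\chi_{[i,j]}(s)\big|,
\]
which is an $L^1$ distance.
\end{proof}

\begin{theorem}\label{thm:qubit}
Let $M\geq0$, let $\cF\subseteq\cS(\C^2)$ be a convex set containing $I/2$, and let $\cE\subseteq\R^3$ be the linear span of the Bloch vectors of its elements. The following are equivalent.
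\begin{enumerate}
\item[(i)] $\Delta_M$ satisfies the triangle inequality on $\cF$.
\item[(ii)] $\Delta_M$ is an $L^1$-pseudometric on $\cF$.
\item[(iii)] $\cE$ is a line spanned by an eigenvector of $M$, or $\cE\subseteq\ker M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases $M=0$ and $\cE=\{0\}$ are trivial, so we exclude them. Clearly (ii) implies (i).

Assume (iii). If $\cE$ is a line, then (ii) is Proposition \ref{prop:axis}. Otherwise we may take $M=\diag(0,0,m)$, with $\cE$ the equatorial plane. There \cite[Corollary 11]{BPTV} gives
\[
\Delta_M(\rho(\vec r_1),\rho(\vec r_2))=\frac m2\Big|\sqrt{1-|\vec r_1|^2}-\sqrt{1-|\vec r_2|^2}\Big|,
\]
and (ii) follows again.

Assume (i). Let $J=(\tr M)I_3-M$. For diagonal $M$ we have $C_M\Ket{\sigma_k}=2J_{kk}\Ket{\sigma_k}$. Thus, for $X=x_0I+(\vec u+i\vec v)\cdot\vec\sigma$ with $x_0\in\C$ and $\vec u,\vec v\in\R^3$,
\[
C_M[X]=4(\vec u\cdot J\vec u+\vec v\cdot J\vec v),\qquad[X,X^*]=4(\vec u\times\vec v)\cdot\vec\sigma .
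\]
So $\vec g\cdot\vec\sigma$ belongs to $\cL_{C_M}$ if and only if
\begin{equation}\label{eq:det}
2\det(\vec g,\vec u,\vec v)\leq\vec u\cdot J\vec u+\vec v\cdot J\vec v\qquad\text{for all }\vec u,\vec v\in\R^3 .
\end{equation}

Suppose first that $\rank M\geq2$. Then $J$ is positive definite, and applying $J^{1/2}$ to all three vectors shows that \eqref{eq:det} is equivalent to $\vec g\cdot J\vec g\leq\det J$. By \eqref{eq:N-dual},
\begin{equation}\label{eq:N-qubit}
N_{C_M}(\vec x\cdot\vec\sigma)=2\sqrt{(\det J)\,(\vec x\cdot J^{-1}\vec x)},
\end{equation}
and for $\vec x\neq0$ the only optimal $\vec g$ is a positive multiple of $J^{-1}\vec x$. Fix a nonzero $\vec w\cdot\vec\sigma\in\cW_\cF$. By Theorem \ref{thm:necessary}, the vector $J^{-1}\vec x$ is parallel to $\vec w$ for every $\vec x\in\cE$. Hence $\cE=\R\vec w$, and $\vec w$ is an eigenvector of $J$, and so of $M$.

Suppose now that $M=\diag(0,0,m)$ with $m>0$, so that $J=\diag(m,m,0)$. Taking arbitrarily long vertical vectors $\vec u$ in \eqref{eq:det} forces $g_1=g_2=0$, and what remains of the condition is $|g_3|\leq m$. Hence
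\begin{equation}\label{eq:N-single}
N_{C_M}(\vec x\cdot\vec\sigma)=2m|x_3| .
\end{equation}
If $\cE\not\subseteq\ker M$, choose $\vec x\in\cE$ with $x_3>0$. Up to additive scalars, the only optimal potential for $\vec x\cdot\vec\sigma$ is $m\sigma_3$. By Theorem \ref{thm:necessary}, every element of $\cW_\cF$ commutes with $\sigma_3$. So $\cE$ is the vertical axis.
\end{proof}

On the other diameters the failure can be quantified. For a single observable, the squared divergence is not even comparable to a metric there.

\begin{corollary}\label{cor:distortion}
Let $M\geq0$, let $J=(\tr M)I_3-M$, and let $\vec w$ be a unit vector that is not an eigenvector of $M$. Suppose that a pseudometric $d'$ and a constant $L\geq1$ satisfy $d'\leq\Delta_M\leq Ld'$ on $\{\rho(t\vec w):-1\leq t\leq1\}$. Then $\rank M\geq2$ and
\[
L\geq\sqrt{(\vec w\cdot J\vec w)(\vec w\cdot J^{-1}\vec w)}>1 .
\]
\end{corollary}

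\begin{proof}
The hypothesis implies \eqref{eq:chain}. For $W=\vec w\cdot\vec\sigma$, the operators $W+i[H,W/2]$ are exactly the $\vec x\cdot\vec\sigma$ with $\vec x\cdot\vec w=1$. So \eqref{eq:key} gives $N_{C_M}(W)\leq L\,N_{C_M}(\vec x\cdot\vec\sigma)$ for all such $\vec x$. If $M=\diag(0,0,m)$ with $m>0$, then $w_3\neq0$ and we can choose $x_3=0$, which contradicts \eqref{eq:N-single}. If $\rank M\geq2$, insert $\vec x=J\vec w/(\vec w\cdot J\vec w)$ into \eqref{eq:N-qubit}. The last inequality is the strict Cauchy--Schwarz inequality for $J^{1/2}\vec w$ and $J^{-1/2}\vec w$.
\end{proof}

\begin{remark}
Here is an explicit commuting triple that violates the inequality. Let $C=C_{\{\sigma_3\},2}$ and $\vec w=(\frac45,0,\frac35)$, and take $\rho=\rho(\vec w)$, $\xi=\rho(\frac45\vec w)$, and $\tau$. As $\rho$ is pure, $T_C(\rho,\tau)=2$ and $T_C(\rho,\xi)=\frac{178}{125}$. By \cite[Corollary 1]{DPT}, $T_C(\xi,\xi)=C[\sqrt\xi]=\frac{64}{125}$. The coupling
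\[
\tfrac12E_{11}\otimes\rho\big(\tfrac7{25},0,\tfrac{24}{25}\big)^T+\tfrac12E_{22}\otimes\rho(1,0,0)^T
\]
shows that $T_C(\xi,\tau)\leq\frac{130}{125}$. Therefore
\[
\Delta_C(\rho,\tau)-\Delta_C(\rho,\xi)-\Delta_C(\xi,\tau)
=T_C(\rho,\tau)+T_C(\xi,\xi)-T_C(\rho,\xi)-T_C(\xi,\tau)\geq\tfrac6{125}.
\]
\end{remark}

\section{Costs for which the triangle inequality holds on commuting states}\label{sec:main}

We now let the cost vary. As in \cite{GJY}, we test it on states supported in subspaces of small dimension. If $\rho$ and $\omega$ are supported in $\cK\subseteq\cH$, and $P_\cK$ is the projection onto $\cK$, then \eqref{eq:coupling} forces $X_j=P_\cK X_jP_\cK$. So on such states $\Delta_C$ agrees with $\Delta_{C_\cK}$, where $C_\cK$ is the compression of $C$ to $\cK\otimes\cK^*$. If $C$ is reversible, then so is $C_\cK$, and $q_{C_\cK}$ is the restriction of $q_C$ to $\cB_0(\cK)$. By a \emph{commuting triple} we mean three pairwise commuting, not necessarily distinct, states.

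\begin{proposition}\label{prop:small}
Let $n\in\{2,3\}$, and let $C$ be a reversible cost such that $\Delta_C$ satisfies the triangle inequality on every commuting triple. Then $q_C(W)=\kappa\tr W^2$ for some $\kappa\geq0$.
\end{proposition}

\begin{proof}
Let $n=2$. We may assume that $C=C_M$. For every unit vector $\vec w$, the pure states $\rho(\pm\vec w)$ commute, so
\[
0\leq\Delta_M(\rho(\vec w),\rho(-\vec w))=2\,\vec w\cdot M\vec w .
\]
Thus $M\geq0$. By Theorem \ref{thm:qubit}, applied to all diameters, every nonzero vector is an eigenvector of $M$. So $M$ is a nonnegative multiple of the identity, which is the claim.

Let $n=3$. By the case just proved, for every two-dimensional subspace $\cK$ there is a $\kappa(\cK)\geq0$ with
\begin{equation}\label{eq:planes}
q_C(W)=\kappa(\cK)\tr W^2\qquad(W\in\cB_0(\cK)).
\end{equation}
This property alone does not make $\kappa(\cK)$ constant. We first find all forms that have it, and then apply Theorem \ref{thm:necessary} once more.

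Let $\cQ$ be the space of real quadratic forms on $\cB_0(\C^3)$ that are real multiples of $\tr W^2$ on $\cB_0(\cK)$ for each two-dimensional $\cK$. It is invariant under $SU(3)$, and it does not contain the form $W\mapsto W_{11}^2$. It contains the form $W\mapsto\tr[BW^2]$ for every self-adjoint $B$, since $W^2=\frac12(\tr W^2)P_\cK$ on $\cB_0(\cK)$. These forms make up an invariant subspace of dimension $9$, because the projections $P_\cK$ span $\cB(\C^3)^{sa}$. Now the symmetric square of the adjoint representation of $SU(3)$ is the sum of three irreducible representations, of dimensions $1$, $8$, and $27$ (see, e.g., \cite{deSwart}). So an invariant subspace of dimension $9$ is a maximal proper invariant subspace, and $\cQ$ contains no other forms. We conclude that, for some self-adjoint $B$,
\[
q_C(W)=\tr[BW^2],\qquad\kappa(\cK)=\tfrac12\tr[BP_\cK].
\]

Choose a basis in which $B=\diag(b_1,b_2,b_3)$. For $i\neq j$ the numbers $\kappa_{ij}=\frac12(b_i+b_j)$ are nonnegative by \eqref{eq:planes}. Consider
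\[
C'=Y\otimes I^T+I\otimes Y^T-\tfrac12\big(\Ket{I}\Bra{B}+\Ket{B}\Bra{I}\big),\qquad Y=\tfrac14\big(3B+(\tr B)I\big).
\]
Then $C'\Ket{I}=0$, and evaluating $C'$ on the matrix units gives
\begin{equation}\label{eq:Cprime}
C'[X]=\sum_{i<j}\kappa_{ij}|X_{ii}-X_{jj}|^2+\sum_{i\neq j}c_{ij}|X_{ij}|^2,\qquad
c_{ij}=\tfrac32\kappa_{ij}+\tfrac12(\kappa_{12}+\kappa_{13}+\kappa_{23}).
\end{equation}
So $C'$ is a normalized cost. Also $q_{C'}(W)=\tr[BW^2]$, and hence $\Delta_{C'}=\Delta_C$.

For any $W\in\cB_0(\C^3)$, the states on the line $\tau+\R W$ commute. Applying Theorem \ref{thm:necessary} to this segment and rescaling $H$, we get
\[
N_{C'}(W)\leq N_{C'}(W+i[H,W])\qquad\text{for all }W\text{ and }H .
\]
As $N_{C'}$ is Lipschitz, the function $\varphi(s)=N_{C'}(e^{isH}We^{-isH})$ satisfies $\varphi(s+h)\geq\varphi(s)-O(h^2)$, uniformly in $s$ and for both signs of $h$. Thus $\varphi$ is constant. So $N_{C'}$, and with it $\cL_{C'}$, is invariant under unitary conjugation.

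By \eqref{eq:Cprime}, the matrix $\diag(g_1,g_2,g_3)$ belongs to $\cL_{C'}$ if and only if $|g_i-g_j|\leq c_{ij}$ for all $i\neq j$. Label the basis so that $c_{12}\leq c_{13}\leq c_{23}$. If $c_{12}=0$, then all $\kappa_{ij}$ vanish and $B=0$. Otherwise let $\theta=\min(c_{12},c_{23}/2)$. Then $\diag(0,\theta,-\theta)\in\cL_{C'}$, and by unitary invariance also $\diag(\theta,-\theta,0)\in\cL_{C'}$. This means that $\min(2c_{12},c_{23})\leq c_{12}$, so $c_{23}=c_{12}$. Hence the three numbers $\kappa_{ij}$ have a common value $\kappa\geq0$, and $B=\kappa I$.
\end{proof}

We are ready for the main result of the paper.

\begin{theorem}\label{thm:main}
Let $2\leq\dim\cH<\infty$, and let $C$ be a reversible cost. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta_C$ satisfies the triangle inequality on every commuting triple of states.
\item[(ii)] Every commuting family of states admits a map into $L^1$ that carries $\Delta_C$ to the $L^1$ distance.
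\item[(iii)] $C=\kappa\,C_\sy+Y\otimes I^T+I\otimes Y^T$ for some $\kappa\geq0$ and $Y\in\cB(\cH)^{sa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (iii) holds, then $\Delta_C=\kappa\Delta_\sy$, and (ii) follows from Corollary \ref{cor:L1}. Clearly (ii) implies (i).

Assume (i). We have to show that $q_C(W)=\kappa\tr W^2$ with $\kappa\geq0$, and by Proposition \ref{prop:small} we may suppose that $n\geq4$. Condition (i) passes to compressions. So Proposition \ref{prop:small} gives \eqref{eq:planes} for every two-dimensional $\cK$, and it gives $\kappa(\cK)=\kappa(\cK')$ whenever $\dim(\cK+\cK')\leq3$. For arbitrary two-dimensional $\cK$ and $\cK'$, choose linearly independent vectors $x\in\cK$ and $x'\in\cK'$, and let $\cK''$ be their span. Then $\kappa(\cK)=\kappa(\cK'')=\kappa(\cK')$. Let $\kappa$ be this common value.

The form $q(W)=q_C(W)-\kappa\tr W^2$ therefore vanishes at $P-Q$ for all rank-one projections $P$ and $Q$. Fix a rank-one projection $P_0$. The bilinear form associated with $q$ satisfies
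\[
2q(P-P_0,Q-P_0)=q(P-P_0)+q(Q-P_0)-q(P-Q)=0 .
\]
The operators $P-P_0$ span $\cB_0(\cH)$, so $q=0$, which proves (iii).
\end{proof}

For costs generated by observables, the theorem takes the following form.

\begin{corollary}\label{cor:observables}
Let $\cA=\{A_1,\dots,A_K\}$ be a collection of observables, not all of them scalar, and let $p\geq1$. Then $d_{\cA,p}^p$ satisfies the triangle inequality on every commuting triple if and only if $C_{\cA,p}$ is a positive multiple of $C_\sy$. For $p=2$, this happens if and only if the traceless parts of the $A_k$ form a tight frame of $\cB_0(\cH)$, which requires $K\geq n^2-1$.
\end{corollary}

\begin{proof}
Both $C_{\cA,p}$ and $C_\sy$ annihilate $\Ket{I}$, whereas $(Y\otimes I^T+I\otimes Y^T)\Ket{I}=2\Ket{Y}$. So $Y=0$ in Theorem \ref{thm:main}(iii), and $\kappa>0$ because $C_{\cA,p}\neq0$. For $p=2$ we have $q_{C_{\cA,2}}(W)=2\sum_k(\tr[A_kW])^2$. This is a positive multiple of $\tr W^2$ exactly for tight frames.
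\end{proof}

The link between tight frames and the symmetric cost is part of \cite[Theorem 5.4]{Bunth}. That theorem also shows that a nonzero quadratic cost is a multiple of $C_\sy$ exactly when the isometries of the Wasserstein distance $\sqrt{T_C}$ are the unitary and antiunitary conjugations. By Corollary \ref{cor:observables}, this Wigner property is equivalent to the triangle inequality for the squared divergence on commuting states.

Our results do not classify the costs that work in one prescribed eigenbasis when $n\geq3$. Nor do they classify the convex sets that avoid the maximally mixed state, where Remark \ref{rem:tau} shows that new examples occur.

\end{document}
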